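# A SHORT PROOF OF THE LOCAL CONSTANT BACKFITTING EXPANSION FOR PANELS OF TIME SERIES

Claude

*Autonomous unpublished manuscript*

Mammen, Støve, and Tjøstheim (2009) gave a uniform expansion of the local constant smooth backfitting estimator in an additive panel model with time effects. This paper gives a short, self-contained proof. As in their work, the $n$ individuals are independent and identically distributed, the design densities are smooth and bounded away from zero on a cube, uniformly in time, and the bandwidths are of order $(nT)^{-1/5}$. One argument covers a fixed number $T$ of periods and every sequence with $T^{3/2}(\log n)^{5/2}=o(n)$. It combines an elementary inequality for additive functions with a covariance identity that yields the bias without boundary expansions. The published statements need two corrections, which concern the width of the boundary region and the centering when $T$ is not $o(n^{1/4})$. An example shows that both are necessary. Under the same conditions, the backfitting algorithm converges at a geometric rate that does not depend on $T$.

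## 1. INTRODUCTION

Smooth backfitting, introduced by Mammen, Linton, and Nielsen (1999), estimates each component of an additive regression function at the one-dimensional rate. Mammen, Støve, and Tjøstheim (2009), hereafter MST, extended it to the panel model

$$Y^{it}=\sum_{j=1}^p m_j(X_j^{it})+\eta_t+\varepsilon^{it}\qquad(i=1,\dots,n;\ t=1,\dots,T).\tag{1.1}$$

Here the $\eta_t$ are unknown time effects, and the covariables may include lagged responses. Their main result expands the local constant estimator, uniformly, into a local average of the errors and a deterministic bias. It is their Theorem 2 for fixed $T$ and their Theorem 3 for growing $T$.

MST prove the two cases differently. For fixed $T$ they write the estimator as a Neumann series in a product of projections, and they adapt three lemmas and a theorem of Mammen et al. (1999). For growing $T$ they use a perturbation theorem for integral equations, modeled on Linton and Mammen (2005). This is followed by term-by-term expansions with boundary corrections and a separate calculation of a norming constant.

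For independent observations, Mammen and Park (2005) give higher order expansions. Mammen and Park (2006) simplify the local linear estimator, but their proof invokes the theorems of Mammen et al. (1999). The closest simplification of the theory that we know is Hiabu, Mammen, and Meyer (2022), for local linear fits to independent observations. They use compactness to show that sums of subspaces are closed and then bound products of projections.

Our proof needs no compact operators, products of projections, or operator series. The estimator is an additive least squares fit on covariables $U_j$ that arise by perturbing $X_j$ with kernel noise. A centered additive function is uniformly small if its conditional expectations given each $U_j$ are. It is therefore enough to insert the claimed expansion into the first-order conditions. The main step is to expand around $\bar m_j(U_j)=E[m_j(X_j)\mid U_j]$ instead of $m_j$. The bias that one component passes to another then has the form

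$$E\{w(X_j)[m_j(X_j)-\bar m_j(U_j)]\}=E\,\mathrm{Cov}[w(X_j),m_j(X_j)\mid U_j]\tag{1.2}$$

with a smooth function $w$. This covariance is at most of the order of the squared bandwidth, even at the boundary, so the boundary strips can be discarded. Moreover, $m_j(X_j)-\bar m_j(U_j)$ has mean exactly zero, so the norming constant needs no calculation.

Several ingredients are not new. Mammen et al. (1999) already use the projection view, the insertion of an approximate solution, the passage from $L_2$ bounds to uniform bounds, and the fact that an integrated local average is a global average. MST treat time as a further component. Reading a kernel smoother as a regression on perturbed covariables is familiar; see, e.g., Tanaka (2026, Sect. 4.2). Our lower bound for additive functions is a variant of Lemma 1 of Stone (1985); compare also Lee, Mammen, and Park (2012, eq. (3.4)). The algorithm is handled by a standard argument for block coordinate descent; see Beck and Tetruashvili (2013). What we add is the use of (1.2) and an arrangement in which no constant depends on $T$.

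Section 2 states the results and compares them with those of MST. Section 3 summarizes. Section 4 contains the inequality for additive functions, and Section 5 contains the remaining proofs.

## 2. LOCAL CONSTANT SMOOTH BACKFITTING IN PANELS

### 2.1. Notation and Definition of the Estimator

Let $\mathbf 1_{it}$ be the indicator of $X^{it}\in[0,1]^p$. Put

$$N=\sum_{i,t}\mathbf 1_{it},\qquad d_t=\Pr(\mathbf 1_{it}=1),\qquad d=\sum_t d_t,\qquad \pi_t=d_t/d,\qquad h=(dn)^{-1/5}.$$

Let $f^t$ be the density of $X^{it}$ given $\mathbf 1_{it}=1$, and let $f_j$ be the $j$th marginal of $\sum_t\pi_tf^t$. For a kernel $K$ and bandwidths $h_1,\dots,h_p$, put

$$K_j(u,v)=\frac{K[(u-v)/h_j]}{\int_0^1K[(w-v)/h_j]\,dw}\qquad(u,v\in[0,1])\tag{2.1}$$

and $\hat f_j(x)=N^{-1}\sum_{i,t}\mathbf 1_{it}K_j(x,X_j^{it})$. The estimators $\hat m_j,\hat\eta_t$ minimize

$$\sum_{i,t}\mathbf 1_{it}\int_{[0,1]^p}\Big[Y^{it}-\hat\eta_t-\sum_j\hat m_j(u_j)\Big]^2\prod_jK_j(u_j,X_j^{it})\,du\tag{2.2}$$

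subject to

$$\int\hat m_j\hat f_j=0\qquad(j=1,\dots,p).\tag{2.3}$$

We always take continuous versions of minimizing functions.

A cycle of the backfitting algorithm minimizes (2.2) in turn over each of the $p$ functions and then over the time effects. We write $\hat m_j^{[a]},\hat\eta_t^{[a]}$ for the values after $a\ge0$ cycles, with constants moved from the functions to the time effects so that (2.3) holds.

### 2.2. Asymptotics for $n\to\infty$ with $T$ Fixed or Growing

We use the following conditions.

**(A1)** The arrays $(X^{it},\varepsilon^{it}:1\le t\le T)$ are independent and identically distributed (i.i.d.) over $i$. Conditionally on $(X^{is}:s\le t)$ and $(\varepsilon^{is}:s<t)$, the error $\varepsilon^{it}$ has mean zero, variance $\sigma^2$, and a uniformly bounded absolute moment of order $5/2$.

**(A2)** $n\to\infty$ and $T^{3/2}(\log n)^{5/2}/n\to0$.

**(A3)** For a constant $c>0$ and all $t$, we have $d_t\ge c$ and $f^t\ge c$ on $[0,1]^p$. The $f^t$ and their first partial derivatives are uniformly bounded and equicontinuous. The $m_j$ are twice continuously differentiable on $[0,1]$.

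**(A4)** The additive constants in the $m_j$ are chosen so that $\int m_jf_j=0$.

**(A5)** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$, and $h_j/h\to c_j\in(0,\infty)$.

For fixed $T$ these are the conditions of MST. For growing $T$, (A2) is slightly weaker than their (A2′), and their invertibility condition (A6) is not assumed. Condition (A3) spells out the uniformity in their (A3′). We read their lower bound as applying to the density $d_tf^t$ of $X^{it}$, as they do when they infer from it that $d$ and $T$ have the same order. No mixing over time is required.

The first theorem concerns the algorithm. MST (Sect. 2.5) left open whether its rate is uniform when $T$ grows.

**THEOREM 1.** *Assume (A1)–(A5). There are constants $C$ and $\gamma<1$, not depending on $n$ or $T$, such that the following holds with probability tending to one. Problem (2.2)–(2.3) has a unique solution, and $D_a\le C\gamma^{2a}D_0$ for all $a$ and all square integrable starting values, where*

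$$D_a=\sum_j\int(\hat m_j^{[a]}-\hat m_j)^2+\sum_t\pi_t(\hat\eta_t^{[a]}-\hat\eta_t)^2.$$

To describe the bias, put $\kappa=\int u^2K(u)\,du$ and

$$\theta_j=\kappa c_j^2\Big[\frac{m_j'f_j'}{f_j}+\frac{m_j''}2\Big],\qquad \beta(x,t)=\kappa\sum_jc_j^2\Big[m_j'(x_j)\frac{\partial_jf^t(x)}{f^t(x)}+\frac{m_j''(x_j)}2\Big].$$

Let the constants $\beta^t$ and the functions $\beta_j$ minimize

$$\sum_t\pi_t\int\Big[\beta(x,t)-\beta^t-\sum_j\beta_j(x_j)\Big]^2f^t(x)\,dx$$

subject to $\int\beta_jf_j=\int\theta_jf_j$. This is the definition in MST, where $\int\theta_jf_j$ is called $-\gamma_{n,j}$. Further, put

$$\bar m_j(x)=\frac{\int K_j(x,v)m_j(v)f_j(v)\,dv}{\int K_j(x,v)f_j(v)\,dv},\qquad \tilde m_j^A(x)=\frac{\sum_{i,t}\mathbf 1_{it}K_j(x,X_j^{it})\varepsilon^{it}}{N\hat f_j(x)},$$

$$\hat\mu_j=\frac1N\sum_{i,t}\mathbf 1_{it}m_j(X_j^{it}),\qquad \bar\varepsilon^{\,t}=\frac{\sum_i\mathbf 1_{it}\varepsilon^{it}}{\sum_i\mathbf 1_{it}}.$$

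The next theorem is the main result. Note that $h^2=(dn)^{-2/5}$.

**THEOREM 2.** *Assume (A1)–(A5). Uniformly in $x\in[0,1]$ and $1\le t\le T$,*

$$\hat m_j(x)=\bar m_j(x)-\hat\mu_j+\tilde m_j^A(x)+h^2[\beta_j(x)-\theta_j(x)]+o_P(h^2),\tag{2.4}$$

$$\hat\eta_t=\eta_t+\sum_j\hat\mu_j+\bar\varepsilon^{\,t}+h^2\beta^t+o_P(h^2).\tag{2.5}$$

*Uniformly in $x\in[2h_j,1-2h_j]$,*

$$\hat m_j(x)=m_j(x)-\hat\mu_j+\tilde m_j^A(x)+h^2\beta_j(x)+o_P(h^2).\tag{2.6}$$

*If $T^4/n\to0$, then $\hat\mu_j=o_P(h^2)$, and this term can be omitted. If $T$ is fixed, then also $\hat\eta_t=\eta_t+h^2\beta^t+o_P(n^{-2/5})$.*

**COROLLARY 1.** *Assume (A1)–(A5), and fix $x_1,\dots,x_p\in(0,1)$. The variables*

$$\Big[\frac{c_jf_j(x_j)}{\int K^2}\Big]^{1/2}\Big\{(dn)^{2/5}\big[\hat m_j(x_j)-m_j(x_j)+\hat\mu_j\big]-\beta_j(x_j)\Big\}\qquad(j=1,\dots,p)$$

*converge jointly in distribution to independent $N(0,\sigma^2)$ variables. If $T^4/n\to0$, the term $\hat\mu_j$ can be omitted.*

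### 2.3. Comparison with the Published Statements

Theorem 2 and Corollary 1 contain Theorems 2 and 3 and Corollary 1 of MST, apart from a misprint and two corrections. The misprint is that $m_j(x_j)$ is missing from their displayed expansions.

To see that the corrections are needed, let $p=1$, $m_1(x)=x-1/2$, and $\eta_t=0$. Let $X^{it}=X^i$ be uniform on $[0,1]$ and constant in time. Take independent standard normal errors and the Epanechnikov kernel. The conditions of MST hold for fixed $T$ and for $T=\lfloor n^{1/2}\rfloor$, and $\beta_1=\theta_1=0$.

First, MST state the expansion on $[h_j,1-h_j]$. In the example, $\bar m_1(h_1)$ gives the point $v=h_1(1+s)$ a weight proportional to $K(s)/\int_{-1-s}^1K$. This equals $K(s)$ for $s\ge0$ and exceeds $K(s)$ for $-1<s<0$. Hence $\bar m_1(h_1)-m_1(h_1)$ is a negative constant times $h_1$. By (2.4), expansion (2.6) fails at $x=h_1$. The interval $[2h_j,1-2h_j]$ is the usual interior for the kernel (2.1); see, e.g., Kim and Choi (2026). The remaining points are covered by (2.4).

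Second, MST omit $\hat\mu_j$ also when $T$ grows. In the example,

$$h^{-2}\hat\mu_1=(T^4/n)^{1/10}\,n^{-1/2}\sum_i(X^i-1/2).$$

This tends to zero in probability only if $T^4/n\to0$, so their Theorem 3 fails as printed for $T=\lfloor n^{1/2}\rfloor$. By (2.6), the expansion without $\hat\mu_j$ holds exactly when $\hat\mu_j=o_P(h^2)$. This is so throughout the range (A2) if, for instance, $\sum_t\mathbf 1_{it}m_j(X_j^{it})$ has variance $O(T)$.

## 3. SUMMARY AND EXTENSIONS

The expansion for fixed and growing $T$ follows from one inequality and a check of the first-order conditions. The errors enter the proof of Theorem 2 only through second moments, so no truncation or exponential inequality for martingales is needed. That theorem therefore also holds for heteroskedastic errors with bounded conditional variances. The moment of order $5/2$ is used only in Corollary 1. We do not treat the local linear estimator or the model with individual effects, which MST also discuss.

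## 4. A GENERAL INEQUALITY FOR ADDITIVE FUNCTIONS

Let $(S_j,\lambda_j)$, $j=0,\dots,p$, be probability spaces with product $(S,\lambda)$. Let $V=(V_0,\dots,V_p)$ be a random element of $S$ with univariate and bivariate densities $r_j$ and $r_{jl}$. For a tuple $g=(g_0,\dots,g_p)$ of functions, put

$$g_+=\sum_jg_j(V_j),\qquad \|g\|_2^2=\sum_j\int g_j^2\,d\lambda_j,\qquad \|g\|_\infty=\max_j\sup|g_j|,$$

$$(Lg)_j(x)=E[g_+\mid V_j=x]=g_j(x)+\sum_{l\ne j}\int g_l(y)\frac{r_{jl}(x,y)}{r_j(x)}\,\lambda_l(dy).\tag{4.1}$$

Let $\mathcal G$ consist of the tuples with $\|g\|_2<\infty$ and $Eg_j(V_j)=0$ for $j\ge1$.

**THEOREM 3.** *Let $q$ be a probability density on $(S,\lambda)$ with $c\le q\le1/c$ and bivariate marginals $q_{jl}$. There are $\delta>0$ and $C$, depending only on $c$ and $p$, with the following property. If $\sup|r_{jl}-q_{jl}|\le\delta$ for all $j\ne l$, then every $g\in\mathcal G$ satisfies*

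$$C^{-1}\|g\|_2^2\le Eg_+^2\le C\|g\|_2^2,\tag{4.2}$$

$$\|g\|_2\le C\|Lg\|_2,\qquad\|g\|_\infty\le C\|Lg\|_\infty.\tag{4.3}$$

*Moreover, for square integrable $W$, there is a unique minimizer $g\in\mathcal G$ of $E(W-g_+)^2$, and $(Lg)_j=E[W\mid V_j=\cdot\,]$ for all $j$.*

**Proof.** Take $\delta\le c/2$, so that $r_j$ and $r_{jl}$ lie between $c/2$ and $2/c$. The upper bound in (4.2) is then clear. Put $a_j=\int g_j\,d\lambda_j$. Because $\lambda$ is a product measure,

$$\int\Big(\sum_jg_j\Big)^2d\lambda=\sum_j\|g_j-a_j\|_2^2+\Big(\sum_ja_j\Big)^2.$$

For $j\ge1$ we have $|a_j|=|E[g_j(V_j)-a_j]|\le(2/c)\|g_j-a_j\|_2$. Also $|a_0|\le|\sum_ja_j|+\sum_{j\ge1}|a_j|$. Since $q\ge c$, it follows that

$$\int\Big(\sum_jg_j\Big)^2q\,d\lambda\ge c'\|g\|_2^2$$

with $c'=c'(c,p)>0$. Expanding the square shows that the left side differs from $Eg_+^2$ by at most $\delta(p+1)\|g\|_2^2$. For small $\delta$ this gives (4.2).

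Next, $Eg_+^2=\sum_jE[g_j(V_j)(Lg)_j(V_j)]\le(2/c)\|g\|_2\|Lg\|_2$, which gives the first bound in (4.3). The second follows because $\|g-Lg\|_\infty\le C\|g\|_2$ by (4.1).

By (4.2), $g\mapsto g_+$ maps $\mathcal G$ one-to-one onto a closed subspace of $L_2$. This subspace contains all square integrable functions of a single $V_j$, since constants can be moved to $g_0$. Projecting $W$ onto it proves the last claim. ∎

## 5. PROOFS

Constants $C$ do not depend on $n$ or $T$, and all remainder terms are uniform in their arguments. Expectation over the sample is written $\mathbb E$.

### 5.1. The Estimator as a Least Squares Fit

Let $S_0=\{1,\dots,T\}$ carry the weights $\pi_t$, and let $S_j=[0,1]$ carry Lebesgue measure for $j\ge1$. All integrals and densities refer to these measures. Put $m_0(t)=\eta_t$ and $K_0(s,t)=\mathbf 1(s=t)/\pi_s$. From now on, $j$ and $l$ range over $0,\dots,p$ unless restricted.

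We use two laws for $X=(X_0,\dots,X_p)$, with expectations $E$ and $\hat E$.

- Under $P$, $X$ has density $f(t,x)=f^t(x)$, with marginals $f_j$ and $f_{jl}$.
- Under $\hat P$, $(X,Y,\varepsilon)$ is drawn uniformly from the $N$ observations $((t,X^{it}),Y^{it},\varepsilon^{it})$ with $\mathbf 1_{it}=1$.

Under both laws we then draw $U_0,\dots,U_p$, conditionally independently, with densities $K_j(\cdot,X_j)$. Thus $U_0=X_0$, and $|U_j-X_j|\le h_j$ for $j\ge1$.

With $\hat g=(\hat\eta,\hat m_1,\dots,\hat m_p)$, criterion (2.2) equals $N\hat E[Y-\sum_j\hat g_j(U_j)]^2$, and (2.3) reads $\hat E\hat g_j(U_j)=0$ for $j\ge1$. Moreover,

$$\bar m_j(x)=E[m_j(X_j)\mid U_j=x],\qquad\tilde m_j^A(x)=\hat E[\varepsilon\mid U_j=x].$$

For $j=0$ these formulas define $\bar m_0(t)=\eta_t$ and $\tilde m_0^A(t)=\bar\varepsilon^{\,t}$.

Let $q$ and $\hat q$ be the densities of $U$ under $P$ and $\hat P$. For large $n$, the denominator in (2.1) lies between $h_j/2$ and $h_j$. Hence, for $j\ge1$, the kernel $K_j$ is bounded by $C/h$, is Lipschitz in its first argument with constant $C/h^2$, and satisfies $1/2\le\int K_j(u,v)\,dv\le2$. In particular, $q$ is bounded away from zero and infinity. Since $d\le T$, (A2) gives

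$$n^{-1}\log n=o(h^3).\tag{5.1}$$

### 5.2. Three Lemmas

The first lemma compares the two laws.

**LEMMA 1.** *We have $N/(dn)\to1$ in probability, and for deterministic functions of $X$ the following holds.*

*(i) $\hat E\psi-E\psi=O_P(n^{-1/2}\sup|\psi|)$.*

*(ii) Let $\psi_\tau$ be indexed by $S_j$ or $S_j\times S_l$ and be Lipschitz in the continuous coordinates of $\tau$, with a constant bounded by a power of $n$. Suppose that $\sum_t\pi_t\sup_x|\psi_\tau(t,x)|\le C$ and $E|\psi_\tau|\le Ch^k$, where $k=1$ or $2$. Then*

$$\sup_\tau|\hat E\psi_\tau-E\psi_\tau|=o_P(h^{(k+3)/2}).$$

**Proof.** Since $d\ge cT$, the ratio $N/(dn)$ is an average of $n$ bounded i.i.d. variables with mean one. Further,

$$\hat E\psi-E\psi=\frac{dn}N\,\bar Z,\qquad Z_i=\frac1d\sum_t\mathbf 1_{it}[\psi(t,X^{it})-E\psi],$$

where $\bar Z$ is the average of the i.i.d. centered variables $Z_1,\dots,Z_n$. Chebyshev's inequality gives (i).

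In (ii), $1/d\le\pi_t/c$ gives $|Z_i|\le M$ for a constant $M$. Hence $\mathbb EZ_i^2\le2ME|\psi_\tau|\le Ch^k$. Bernstein's inequality states that

$$\Pr(|\bar Z|>u)\le2\exp\{-nu^2/(2\mathbb EZ_1^2+2Mu/3)\}.$$

Take $u=A(h^k\log n/n)^{1/2}$ with $A$ fixed. By (5.1), $u=o(h^{(k+3)/2})=o(h^k)$, so the bound is eventually at most $2n^{-A^2/C}$. Because $T\le n$ eventually, a grid with polynomially many values of $\tau$ approximates all $\psi_\tau$ to within $1/n=o(h^3)$. A union bound with large $A$ finishes the proof. ∎

Apply (ii) with $k=2$ to $h^2K_j(x,X_j)K_l(y,X_l)$, $j\ne l$, and then integrate over $y$. This gives

$$\sup|\hat q_{jl}-q_{jl}|=o_P(h^{1/2}),\qquad\sup|\hat q_j-q_j|=o_P(h^{1/2}).\tag{5.2}$$

So, with probability tending to one, Theorem 3 applies to $V=U$ under $\hat P$. We work on this event. Theorem 3 also applies to $V=X$ under $P$, with $f$ in the role of $q$.

The other two lemmas describe the effect of component $l$ on the equation for component $j\ne l$. Both use the conditional density

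$$w_v(z)=f_{jl}(v,z)/f_l(z)$$

of $X_j$ at $v$ given $X_l=z$. By (A3) it is bounded, with bounded and equicontinuous derivatives in each continuous variable. Put $e_0=0$ and, for $l\ge1$,

$$e_l=m_l(X_l)-\bar m_l(U_l),\qquad B_l=\kappa c_l^2\,m_l'(X_l)\,\partial_l\log(f/f_l)(X).$$

Since $\bar m_l(y)$ averages $m_l$ over points within $h_l$ of $y$, we have $|e_l|\le Ch$. Also

$$E[e_l\mid U_l]=0,\qquad E[B_l\mid X_l]=0.\tag{5.3}$$

The second identity holds because $f/f_l$ integrates to one over the other coordinates.

**LEMMA 2.** *Let $l\ge1$. On $[2h_l,1-2h_l]$ we have $\bar m_l=m_l+h^2\theta_l+o(h^2)$. For $j\ne l$ and all $v\in S_j$,*

$$E[e_l\mid X_j=v]=h^2E[B_l\mid X_j=v]+o(h^2).$$

**Proof.** Put $\xi=X_l-U_l$, so that $|\xi|\le h_l$. Given $U_l=y\in[2h_l,1-2h_l]$, the density of $\xi/h_l$ is proportional to $K(s)f_l(y+h_ls)$. For such $y$,

$$E[\xi\mid U_l=y]=\kappa h_l^2\frac{f_l'(y)}{f_l(y)}+o(h^2),\qquad E[\xi^2\mid U_l=y]=\kappa h_l^2+o(h^2).\tag{5.4}$$

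Taylor's formula for $m_l$ gives the first claim.

The law of $U_l$ given $X$ depends only on $X_l$. Therefore

$$\begin{aligned}
f_j(v)E[e_l\mid X_j=v]&=E[w_v(X_l)e_l]=E\,\mathrm{Cov}[w_v(X_l),m_l(X_l)\mid U_l]\\
&=E\big[w_v'(U_l)m_l'(U_l)\,\mathrm{Var}(\xi\mid U_l)\big]+o(h^2)\\
&=\kappa c_l^2h^2E[w_v'(X_l)m_l'(X_l)]+o(h^2).
\end{aligned}$$

The second line linearizes both functions at $U_l$, with errors $o(h)$. The third uses (5.4) and equicontinuity. The boundary strips contribute only $O(h^3)$, because they have probability $O(h)$ and $\mathrm{Var}(\xi\mid U_l)\le h_l^2$ everywhere.

Finally, $B_lf=\kappa c_l^2m_l'f_l\,\partial_l(f/f_l)$. Integrating over all coordinates except the $j$th gives $f_j(v)E[B_l\mid X_j=v]=\kappa c_l^2E[w_v'(X_l)m_l'(X_l)]$. ∎

**LEMMA 3.** *For $j\ne l$, we have $\sup_x|\hat E[\tilde m_l^A(U_l)\mid U_j=x]|=o_P(h^2)$.*

**Proof.** For deterministic $\psi$, the variables $\mathbf 1_{it}\psi(t,X^{it})\varepsilon^{it}$ are orthogonal by (A1). Hence

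$$\mathbb E\Big(\frac N{dn}\hat E[\varepsilon\psi(X)]\Big)^2=\sigma^2h^5E\psi^2.\tag{5.5}$$

Put $\rho(y)=\hat E[\varepsilon K_l(y,X_l)]$. The integral $\int EK_l(y,X_l)^2dy$ is $O(1/h)$ for $l\ge1$ and equals $T$ for $l=0$. So (5.5) and (5.1) give $\|\rho\|_2^2=O_P(h^4+n^{-1})=o_P(h^3)$. By (5.2),

$$\hat q_j(x)\hat E[\tilde m_l^A(U_l)\mid U_j=x]=\int\frac{\hat q_{jl}(x,y)}{\hat q_l(y)}\rho(y)\,dy=\int\frac{q_{jl}(x,y)}{q_l(y)}\rho(y)\,dy+o_P(h^2).$$

For bounded $\phi$ on $S_l$, define the linear functional

$$G(\phi)=\frac N{dn}\int E[\phi(X_l)\mid U_l=y]\,\rho(y)\,dy.$$

It has the form in (5.5) with $|\psi|\le\sup|\phi|$, so $\mathbb E|G(\phi)|\le\sigma h^{5/2}\sup|\phi|$. Since

$$\frac{q_{jl}(x,y)}{q_l(y)}=\int K_j(x,v)\,E[w_v(X_l)\mid U_l=y]\,dv,$$

the remaining integral equals $(dn/N)\int K_j(x,v)G(w_v)\,dv$. It suffices to bound $\sup_v|G(w_v)|$.

If $l\ge1$, write $w_v=w_v(0)+\int_0^1w_v'(s)\mathbf 1_{(s,1]}\,ds$. If $l=0$, then $j\ge1$, and we write $w_v=w_0+\int_0^v\partial_sw_s\,ds$. In the two cases the supremum is at most

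$$C|G(1)|+C\int_0^1|G(\mathbf 1_{(s,1]})|\,ds\qquad\text{and}\qquad|G(w_0)|+\int_0^1|G(\partial_sw_s)|\,ds,$$

respectively. Both have expectation $O(h^{5/2})$. ∎

### 5.3. Proofs of the Results of Section 2

**Proof of Theorem 1.** Existence and uniqueness follow from Theorem 3, which also gives

$$\hat E[Y-\hat g_+\mid U_j]=0\qquad(j=0,\dots,p).\tag{5.6}$$

Let $\Delta$ and $\Delta'$ be the differences between the fitted sum and $\hat g_+$ before and after a cycle. By (5.6), the update of component $j$ subtracts from the current difference its conditional expectation $s_j$ given $U_j$. By Pythagoras' theorem, $\hat E\Delta^2-\hat E\Delta'^2=\sum_j\hat Es_j^2$.

Directly after that update the difference has conditional mean zero given $U_j$. Thus $-\hat E[\Delta'\mid U_j]$ is the conditional expectation of the sum of the later steps $s_l$ in the cycle. By (4.2) and (4.3),

$$\hat E\Delta'^2\le C\sum_j\hat Es_j^2=C(\hat E\Delta^2-\hat E\Delta'^2).$$

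So $\hat E\Delta'^2\le\gamma^2\hat E\Delta^2$ with $\gamma^2=C/(1+C)$. Iterate and apply (4.2). ∎

**Proof of Theorem 2.** Put $b_0(t)=\beta^t$ and $b_j=\beta_j-\theta_j$ for $j\ge1$. Because $B=\sum_{l\ge1}B_l$ equals $\beta-\sum_{l\ge1}\theta_l$, the definition of $\beta^t$ and $\beta_j$ says that $b$ is the least squares fit of $B$ in Theorem 3, with $V=X$ under $P$. So $b$ exists, is unique, and satisfies

$$E\Big[B-\sum_lb_l(X_l)\,\Big|\,X_j\Big]=0\quad(j\ge0),\qquad Eb_j(X_j)=0\quad(j\ge1).\tag{5.7}$$

By (4.3), $\|b\|_\infty\le C$. Solving (4.1) for $b_j$ and using (A3) then shows that $b_1,\dots,b_p$ are equicontinuous, uniformly in $T$.

Our candidate for $\hat g$ is $g_l=\bar m_l+\tilde m_l^A+h^2b_l$, $l=0,\dots,p$. Since $b_l(U_l)=b_l(X_l)+o(1)$, its residual under $\hat P$ is

$$Y-g_+=R+\Big[\varepsilon-\sum_l\tilde m_l^A(U_l)\Big]+o(h^2),\qquad R=\sum_l[e_l-h^2b_l(X_l)].$$

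We claim that

$$\sup_x|\hat E[Y-g_+\mid U_j=x]|=o_P(h^2)\qquad(j=0,\dots,p).\tag{5.8}$$

For the term in square brackets this follows from $\hat E[\varepsilon\mid U_j]=\tilde m_j^A(U_j)$ and Lemma 3.

For the other term, write $R=e_j+R'$. Lemma 2, (5.3), and (5.7) give

$$E[R'\mid X_j]=h^2E\Big[B-\sum_lb_l(X_l)\,\Big|\,X_j\Big]+o(h^2)=o(h^2).$$

Given $X_j$, the variables $R'$ and $U_j$ are independent. Together with $E[e_j\mid U_j]=0$, this yields $E[R\mid U_j]=o(h^2)$. To pass to $\hat P$, put

$$\psi_x(X)=K_j(x,X_j)\{m_j(X_j)-\bar m_j(x)+E[R'\mid X]\}.$$

The law of $U$ given $X$ is the same under $P$ and $\hat P$. Hence

$$E\psi_x=q_j(x)E[R\mid U_j=x],\qquad \hat E\psi_x=\hat q_j(x)\hat E[R\mid U_j=x].$$

We have $|\psi_x|\le ChK_j(x,X_j)$, and for $j\ge1$ the function $\psi_x$ is Lipschitz in $x$ with constant $O(h^{-3})$. Lemma 1(ii) with $k=1$ gives $\hat E[R\mid U_j=x]=o_P(h^2)$. This proves (5.8).

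It remains to center the candidate. For $j\ge1$,

$$\hat Eg_j(U_j)=\hat\mu_j-\hat E[e_j-h^2b_j(X_j)]+\hat E\varepsilon+o(h^2)=\hat\mu_j+o_P(h^2).$$

Indeed, $e_j-h^2b_j(X_j)$ is bounded by $Ch$ and has $P$-mean zero. Lemma 1(i), applied to its conditional expectation given $X$, shows that its $\hat P$-mean is $O_P(hn^{-1/2})=o_P(h^2)$. Also, $\hat E\varepsilon=O_P(h^{5/2})$ by (5.5).

Let $g^\circ$ arise from $g$ by moving the means $\hat Eg_j(U_j)$, $j\ge1$, to component $0$. Then $\hat g-g^\circ\in\mathcal G$, and (5.6) gives $[L(\hat g-g^\circ)]_j=\hat E[Y-g_+\mid U_j=\cdot\,]$. By (4.3) and (5.8),

$$\|\hat g-g^\circ\|_\infty=o_P(h^2).$$

This proves (2.4) and (2.5). The first part of Lemma 2 then gives (2.6).

Finally, $\hat\mu_j=O_P(n^{-1/2})$ by (A4) and Lemma 1(i), and $\bar\varepsilon^{\,t}=O_P(n^{-1/2})$ for each $t$. Since $n^{-1/2}/h^2=(d^4/n)^{1/10}$, the last two assertions follow. ∎

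**Proof of Corollary 1.** We use the following central limit theorem (Hall and Heyde, 1980, Cor. 3.1 and the remarks after it). The row sums of a martingale difference array converge in distribution to $N(0,s^2)$ if the sum of the conditional variances tends in probability to the constant $s^2$ and the sum of the absolute moments of order $5/2$ tends to zero.

For real $u_1,\dots,u_p$, put

$$\psi(X)=\sum_{j=1}^pu_j\Big[\frac{c_j}{f_j(x_j)\int K^2}\Big]^{1/2}K_j(x_j,X_j).$$

We have $\hat f_j(x_j)=\hat q_j(x_j)=f_j(x_j)+o_P(1)$ by (5.2), and $N/(dn)\to1$ in probability. By (2.6) and the Cramér–Wold device, it suffices to show that

$$h^3\sum_{i,t}\mathbf 1_{it}\psi(X^{it})\varepsilon^{it}\to N\Big(0,\sigma^2\sum_ju_j^2\Big)$$

in distribution.

Order the pairs $(i,t)$ lexicographically, and condition each summand on all earlier data and on $X^{it}$. By (A1) the summands are martingale differences. Their conditional variances add up to $\sigma^2[N/(dn)]\,h\hat E\psi^2$. By Lemma 1(i) and (5.1),

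$$h\hat E\psi^2=hE\psi^2+O_P(n^{-1/2}h^{-1})=\sum_ju_j^2+o_P(1).$$

Here we used $hEK_j(x_j,X_j)^2=c_j^{-1}f_j(x_j)\int K^2+o(1)$ and the fact that the mixed terms are bounded by $Ch\,q_{jl}(x_j,x_l)=O(h)$. The absolute moments of order $5/2$ add up to at most $Ch^{15/2}dn\,E|\psi|^{5/2}=O(h)$. ∎
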